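\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\setlist[enumerate]{label=(\roman*),leftmargin=2em}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}

\title{A Short Proof that Gradient Descent with Weight Decay\\
Recovers a Two-Layer ReLU Teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks can learn features late in training as well as early.
\citet{ZG} made this precise for two-layer ReLU networks: a three-stage variant
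of gradient descent with weight decay recovers the directions of a teacher
network, at a width that does not depend on the target accuracy. We give a short,
self-contained proof of their theorem. One contraction of a moment tensor
replaces the dual certificate, the test function and the strong convexity
estimate of the original proof, and one descent direction replaces its four. The
argument also gives somewhat more. The last stage reaches loss $\eps$ in
$O(1/(\eta\eps))$ steps, with a step size $\eta$ that depends only on the
teacher, and the parameters converge.
\end{abstract}

\section{Introduction}

A basic test for a theory of feature learning is whether it explains how a
student network finds the neurons of the teacher that generated its data. Kernel
analyses do not, because neurons barely move in that regime \citep{JGH,COB}.
Analyses of the first gradient step find the subspace spanned by the teacher
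neurons \citep{DLS}, but not the individual neurons.

\citet{ZG} showed that the individual neurons are found in the last stage of
training, even when the output weights have both signs. Their proof is long. It
compares the student with the minimizer of an infinite-width problem. It builds a
dual certificate from estimates on three derivatives of a kernel, uses a separate
test function to find students near each teacher neuron, and imports a strong
convexity estimate from \citet{ZGJ}. Four descent directions are then combined in
a case analysis. This raises a question:
\begin{center}
\emph{Is there a direct reason why weight decay leads the student to the
teacher's neurons?}
\end{center}
We give one, and use it to reprove the theorem for the same algorithm under the
same assumptions.

\begin{theorem}[Informal]
Once the student's width exceeds a threshold determined by the teacher, the
algorithm of \citet{ZG} reaches loss $\eps$ in polynomial time. As training
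continues, each student neuron aligns with a teacher neuron or tends to zero.
\end{theorem}

The reason is a norm budget. Weight decay keeps the student's total norm from
exceeding the teacher's by much. To match a high-order moment tensor of the
teacher, the student must spend nearly all of this budget on neurons that point
along a teacher neuron and share its sign. Little is left for misaligned neurons,
for cancelling pairs, or for imbalance between the layers. A single inequality
therefore controls all three (Section~\ref{sec:structure}).

Two further observations shorten the rest. An explicit correction to the descent
direction makes it valid for unbalanced layers, so no case analysis remains
(Section~\ref{sec:direction}). Also, the Gaussian estimate that bounds the error
of this direction shows that the loss is smooth along a gradient step. Apart from
textbook facts, the only result we use without proof is the formula for the ReLU
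kernel.

\subsection{Related works}

\paragraph{Local loss landscape}
The theorem and the algorithm are due to \citet{ZG}, and to our knowledge theirs
is the only earlier proof. We keep several ideas from that paper and from
\citet{ZGJ}, who treat positive output weights. From \citet{ZGJ} come the plan of
moving each student toward a share of its teacher neuron, the average neuron, the
decomposition of the residual, and the favorable sign of interactions within a
cluster. From \citet{ZG} come the halving of the weight decay, the invariant
$|a_j|\le\|w_j\|$, the rebalancing direction, and the estimate for two transversal
wedges. We prove the versions we need. Related local results under non-degeneracy
conditions appear in \citet{Chizat} and \citet{AS}. Global results are known for
one teacher neuron \citep{XD}, and for two teacher and two student neurons
\citep{LLWW}.

\paragraph{Moment tensors and dual certificates}
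The expansion of the loss into tensor errors is due to \citet{GLM}. \citet{ZG}
already contract one such tensor with a teacher direction, to bound the constant
term of the residual, and their test function also uses high orders. Our point is
that this contraction, combined with the norm budget, gives every structural
estimate needed. Playing a norm budget against a function that peaks at the true
atoms is the principle behind dual certificates \citep{CF,PKP}; see \citet{DBC}
for a recent use with ReLU networks. In that language, we use
$w\mapsto\sum_i\sign(a_i^*)(w^\top w_i^*)^n$ as an approximate certificate and
never correct it to an exact one.

\paragraph{Early stage feature learning}
Our treatment of the first step follows the idea of \citet{DLS} that the gradient
at initialization is close to a linear image of the initial weight. For a ReLU
teacher this can be read off a closed formula. Our treatment of the convex stage
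is the standard subgradient argument, as in \citet{ZG}.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notation}
For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm.
For functions of $x$, the norm $\|\cdot\|$ and the inner product
$\langle\cdot,\cdot\rangle$ are those of $L^2$ under $x\sim\mathcal N(0,I_d)$. Put
$\bar w=w/\|w\|$ and $\angle(w,v)=\arccos|\bar w^\top\bar v|$. Let
$\sigma_w(x)=\max\{0,w^\top x\}$ and $\sigma'(y)=\mathbf 1\{y>0\}$. We write
$f\equiv g$ if $f-g$ is affine; for example, $\sigma_{-w}\equiv\sigma_w$. The
letter $C$ stands for absolute constants.

\paragraph{Teacher-student setup}
The teacher $f_*$ is $\sum_{i=1}^{m_*}a_i^*\sigma_{w_i^*}$ plus an affine
function, where $\|w_i^*\|=1$ and $a_i^*\ne0$. Write $s_i=\sign(a_i^*)$ and
$A=\sum_i|a_i^*|$.

\begin{assumption}\label{as:dim}
The span $S_*$ of the $w_i^*$ has dimension $r<d$.
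\end{assumption}
\begin{assumption}\label{as:sep}
There is $\Delta\in(0,\pi/2]$ with $\angle(w_i^*,w_{i'}^*)\ge\Delta$ whenever
$i\ne i'$.
\end{assumption}
\begin{assumption}\label{as:H}
The matrix $H=\sum_ia_i^*w_i^*w_i^{*\top}$ has rank $r$. Let $\kappa$ be the least
absolute value of a nonzero eigenvalue of $H$.
\end{assumption}

We collect the teacher's parameters in
\[
M=\max\{2,\ m_*,\ A,\ 1/\min_i|a_i^*|,\ 1/\Delta,\ 1/\kappa\}.
\]
Note that $r\le M$. As in \citet{ZG}, $O_*$ and $\Theta_*$ hide factors polynomial
in these parameters. The student has parameters $\theta=(a,W,\alpha,\beta)$ and
computes
\[
f_\theta(x)=\sum_{j=1}^ma_j\sigma_{w_j}(x)+\alpha+\beta^\top x .
\]
Write $b_j=\|w_j\|$ and $\mu_j=a_jb_j$. Call $\theta$ \emph{admissible} if
$|a_j|\le b_j$ for all $j$. At an admissible point, a neuron with $w_j=0$ has
$a_j=0$ and zero gradient. It never moves, and we omit it from all sums.

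\paragraph{Loss and algorithm}
Preprocessing subtracts from $f_*$ its orthogonal projection onto the affine
functions. This leaves
\[
\tilde f_*=\sum_ia_i^*\phi_{w_i^*},\qquad
\phi_w(x)=\tfrac12|w^\top x|-\|w\|/\sqrt{2\pi},
\]
where $\phi_w$ is the part of $\sigma_w$ orthogonal to the affine functions. In
particular $\|\phi_u-\phi_v\|\le\|\sigma_u-\sigma_v\|\le\|u-v\|$ and
$\|\tilde f_*\|\le A$. The residual and the losses are
\[
R=f_\theta-\tilde f_*,\qquad L=\|R\|^2,\qquad
N=\tfrac12(\|a\|^2+\|W\|^2),\qquad L_\lambda=L+\lambda N .
\]
The width $m$ is even. For $j\le m/2$, draw $a_j$ uniformly from $\{\pm\sqrt d\}$
and $w_j$ uniformly from the sphere of radius $1/\sqrt m$, all independently. Set
$(a_{j+m/2},w_{j+m/2})=(-a_j,w_j)$, $\alpha=0$ and $\beta=0$.

\medskip\noindent\textbf{Algorithm 1} \citep{ZG}.
\begin{description}[leftmargin=2em]
\item[Stage 1.] Take one gradient step with step size $1$ and weight decay $1$.
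Call the new weights $a^{(1)},W^{(1)}$.
\item[Stage 2.] With $W=W^{(1)}$ fixed, minimize $L+\lambda_0\sum_j|a_j|b_j$ over
$a,\alpha,\beta$. Then rescale each neuron, keeping $a_jw_j$ fixed, so that
$|a_j|=b_j$. Call the result $\theta_0$.
\item[Stage 3.] In epoch $k=1,2,\dots$, obtain $\theta_k$ from $\theta_{k-1}$ by
$T_k$ gradient steps on $L_{\lambda_k}$ with step size $\eta$.
\end{description}
To count the time of Stage 2, we follow \citet{ZG} and solve its convex program
by $T_0$ subgradient steps in $a$, of size $\eta'$. These start at $a^{(1)}$, keep
$\alpha,\beta$ at their optimal values, and return the best iterate. Our proof
also covers an exact minimizer.

\section{Main results}

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C_0$ for which the following holds under
Assumptions~\ref{as:dim}--\ref{as:H}. Let $\delta\in(0,1)$ and
\[
0<\eps_0\le M^{-C_0},\qquad m\ge m_0:=2\eps_0^{-5r}\log(m_*/\delta),\qquad
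0<\eta'\le\eps_0^{10}/(md)^2,\qquad 0<\eta\le M^{-C_0}.
\]
Run Algorithm 1 with $\lambda_k=2^{-k}\sqrt{\eps_0}$,
$T_0=\lceil2/(\eta'\eps_0^7)\rceil$, and $T_k=\lceil2/(\eta\lambda_k^{3/2})\rceil$
for $k\ge1$. With probability at least $1-\delta$:
\begin{enumerate}
\item For every $\eps\in(0,1)$, the first $K\ge0$ with $\lambda_K^{3/2}\le\eps$
satisfies $T_1+\dots+T_K=O(1/(\eta\eps))$, $L(\theta_K)\le\eps$ and
$\Err(\theta_K)\le\sqrt\eps$, where
\[
\Err(\theta)=\sum_j\Big[(|a_j|-\|w_j\|)^2+\min_i\dist(w_j,\R w_i^*)^2\Big].
\]
\item The iterates converge. The limit has zero loss, and each of its neurons has
either $\angle(w_j,w_i^*)=0$ for some $i$, or $|a_j|=\|w_j\|=0$.
\end{enumerate}
\end{theorem}

Take $\eps_0=\Theta_*(1)$ and a common step size $\eta=\eta'=\eps_0^{10}/(md)^2$.
Then $m_0=\widetilde O_*(1)\cdot(1/\eps_0)^{O(r)}$ and the total time is
$O_*(1/(\eta\eps))$. This gives Theorem~2 of \citet{ZG}, whose time bound is
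$O_*(1/(\eta\eps^2))$. Their analysis of Stage 3 takes $\eta$ of order
$\eps^6d^{-3}$. Here the Stage 3 step size need not depend on $\eps$, $d$ or $m$.
Like their theorem, ours concerns the population loss.

\section{Proof overview}

We state one lemma for each stage. Complete proofs are in the appendices, and
Appendix~\ref{app:main} deduces Theorem~\ref{thm:main}. A balanced copy of the
teacher has regularized loss $\lambda A$, and we measure progress against this
explicit value:
\[
G_\lambda(\theta)=L_\lambda(\theta)-\lambda A=L+\lambda(N-A).
\]
This gap can be negative.

From now on the parameters are as in Theorem~\ref{thm:main}, and
$0<\lambda\le M^{-C_0/2}$. We write $X\lesssim Y$ for
$X\le(M\log(1/\lambda))^CY$, where $C$ does not depend on $C_0$. Only finitely
many such constants occur. We choose $C_0$ last, large enough that in each use
\begin{equation}\label{eq:absorb}
X\lesssim Y\quad\text{implies}\quad X\le\lambda^{-1/40}Y .
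\end{equation}

\subsection{Stage 1}
Up to scale, the first step sends $w_j$ to approximately $H\bar w_j$. This is close
to a given teacher neuron with a probability bounded below independently of $d$.

\begin{lemma}[Stage 1]\label{lem:one}
We have $\|a^{(1)}\|\le2A$ and $\|W^{(1)}\|\le2A\sqrt{md}$. With probability at
least $1-\delta$, for each $i$ there is an index $j=j(i)$ such that
$\|w_j^{(1)}\|\ge\eps_0^2/(8\pi)$ and
$\min_\pm\|\bar w_j^{(1)}\pm w_i^*\|\le\eps_0$.
\end{lemma}

\subsection{Stage 2}
These $m_*$ neurons already approximate the teacher, so the convex program has a
solution with a small gap.

\begin{lemma}[Stage 2]\label{lem:two}
On the event of Lemma~\ref{lem:one}, $\theta_0$ is admissible and
$G_{\lambda_0}(\theta_0)\le\lambda_0^2$.
\end{lemma}

\subsection{Stage 3}
The last stage preserves this condition while the weight decay tends to zero. It
makes no assumption on the width.

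\begin{lemma}[Stage 3]\label{lem:three}
Let $\theta_0$ be admissible with $G_{\lambda_0}(\theta_0)\le\lambda_0^2$. Then
every $\theta_k$ is admissible with $G_{\lambda_k}(\theta_k)\le\lambda_k^2$, and
the whole trajectory has finite length.
\end{lemma}

The main ingredient is the following inequality of {\L}ojasiewicz type.

\begin{lemma}[Gradient lower bound]\label{lem:grad}
If $\theta$ is admissible and $\lambda^2\le G_\lambda\le\lambda^{9/5}$, then
$\|\nabla L_\lambda\|^2\ge G_\lambda^2/\sqrt\lambda$.
\end{lemma}

\section{Descent direction in local convergence (Stage 3): one direction suffices}
\label{sec:direction}

To prove Lemma~\ref{lem:grad}, we look for a short vector
$\xi=(\dot a,\dot W,\dot\alpha,\dot\beta)$ with
$\langle\nabla L_\lambda,\xi\rangle\ge G_\lambda/2$. The derivatives of $f_\theta$
and $L_\lambda$ along $\xi$ are
\begin{align}
J\xi&=\sum_j\sigma'(w_j^\top x)(\dot a_jw_j+a_j\dot w_j)^\top x
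+\dot\alpha+\dot\beta^\top x,\label{eq:J}\\
\langle\nabla L_\lambda,\xi\rangle&=2\langle R,J\xi\rangle
+\lambda\sum_j(a_j\dot a_j+w_j^\top\dot w_j).\label{eq:dL}
\end{align}
By Cauchy--Schwarz, the sum over $j$ in \eqref{eq:J} has norm at most
$\sqrt{2N}\,\|(\dot a,\dot W)\|$. The affine term has norm
$\|(\dot\alpha,\dot\beta)\|$.

\paragraph{Signed clusters}
The sets $\cC_i=\{j:\angle(w_j,w_i^*)<\Delta/2\}$ are disjoint. We assign a student
to a teacher neuron only if their signs also agree:
\[
\cT_i=\{j\in\cC_i:s_ia_j>0\}\quad(1\le i\le m_*),\qquad
\cT_0=\text{all remaining neurons}.
\]
The index $i$ always ranges over $1,\dots,m_*$. For $j\in\cT_i$ put
$\chi_j=\sign(w_j^\top w_i^*)$ and $v_j=\chi_jw_i^*$. For $j\in\cT_0$ put $v_j=0$.
In both cases
\[
t_j:=\bar w_j^\top v_j\in[0,1],\qquad\|\bar w_j-v_j\|^2\le2(1-t_j).
\]

\paragraph{The direction}
The error made in linearizing $u\mapsto\sigma_u$ at $v$ is
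\[
B_{u,v}(x)=\sigma_u(x)-\sigma'(v^\top x)\,u^\top x\ \ge0 .
\]
It vanishes outside the wedge between the hyperplanes $u^\perp$ and $v^\perp$.

\begin{claim}\label{cl:dir}
Let $q_j\ge0$ vanish on $\cT_0$ and satisfy $\sum_{j\in\cT_i}q_j\mu_j=a_i^*$ for
each $i$. Put $h=\sum_jq_j\mu_jB_{v_j,\bar w_j}$ and
\[
\dot a_j=\gamma_ja_j,\qquad\dot w_j=(1-\gamma_j)w_j-q_jb_jv_j,\qquad
\text{where }\gamma_j=\frac12-\frac{q_jb_j}{|a_j|+b_j}.
\]
Then $\dot\alpha,\dot\beta$ can be chosen so that $J\xi=R+h$, and with this choice
\[
\langle\nabla L_\lambda,\xi\rangle\ge G_\lambda+2\langle R,h\rangle .
\]
\end{claim}

\begin{proof}
We have $\dot a_jw_j+a_j\dot w_j=a_jw_j-q_j\mu_jv_j$. Hence
$J\xi\equiv\sum_ja_j\sigma_{w_j}-\sum_jq_j\mu_j\sigma_{v_j}+h\equiv R+h$, and we
choose $\dot\alpha,\dot\beta$ to cancel the affine difference. Since $t_j\le1$,
\[
a_j\dot a_j+w_j^\top\dot w_j\ge(1-q_j)b_j^2+\gamma_j(a_j^2-b_j^2)
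=\tfrac12(a_j^2+b_j^2)-q_j|\mu_j| .
\]
The right sides sum to $N-A$. So \eqref{eq:dL} is at least
$2L+2\langle R,h\rangle+\lambda(N-A)$.
\end{proof}

The term $\gamma_j(a_j,-w_j)$ does not affect $J\xi$. It is chosen to cancel exactly
the effect of unbalanced layers on the regularizer. We will take $q_j$
proportional to $t_j^\ell$ within each cluster, with $\ell$ large, so that $h$
involves mainly very thin wedges.

\section{Structure of approximate minima}\label{sec:structure}

It remains to bound $\langle R,h\rangle$ from below and $\|\xi\|$ from above. Both
bounds follow from the two lemmas of this section, which are proved in
Appendix~\ref{app:landscape}.

\subsection{Neurons concentrate around teacher neurons: the norm budget}
For an integer $\ell\ge1$, define the \emph{defect} and the error of the $i$th
\emph{average neuron} by
\[
D_\ell=N-\sum_j|\mu_j|t_j^\ell,\qquad
e_i=\sum_{j\in\cT_i}\chi_j\mu_j\bar w_j-a_i^*w_i^* .
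\]
Completing the square in two ways gives
\begin{equation}\label{eq:defect}
D_\ell=\sum_j\Big[\tfrac12(b_j-|a_j|)^2+|\mu_j|(1-t_j^\ell)\Big]
=\frac12\sum_j\Big[(|a_j|-b_jt_j^\ell)^2+b_j^2(1-t_j^{2\ell})\Big].
\end{equation}
So $D_\ell$ is nonnegative and nondecreasing in $\ell$. It controls the imbalance
between the layers, the spread of each cluster, and the total mass of $\cT_0$,
which includes all neurons of the wrong sign.

\begin{lemma}[Structure]\label{lem:structure}
Let $\theta$ be admissible with $G_\lambda\le\zeta$, where
$\lambda^2\le\zeta\le\lambda$. Then
\begin{enumerate}
\item $N\le A+1$, $L\lesssim\zeta$ and $-G_\lambda\lesssim\zeta$;
\item $D_\ell\lesssim\zeta/\lambda+\ell^{3/4}\sqrt\zeta$, uniformly in $\ell\ge1$;
\item $D_1+\sum_i\|e_i\|\lesssim\zeta/\lambda$.
\end{enumerate}
\end{lemma}

The idea is as follows. A small loss makes the student's $n$th moment tensor close
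to the teacher's for some large even $n\ge\ell$. Contracting with $w_i^*$ isolates
the $i$th cluster and shows that $\sum_j|\mu_j|t_j^n$ is not much below $A$. The
bound on the gap says that $N$ is not much above $A$. The difference of these two
quantities is $D_n$.

\subsection{A one-sided bound on the residual}
Students in the same signed cluster contribute to $\langle R,h\rangle$ with the
favorable sign. The wedges of other clusters cross the wedges of this one
transversally, so they contribute little. This gives the next lemma.

\begin{lemma}[One-sided bound]\label{lem:onesided}
Under the hypotheses of Lemma~\ref{lem:structure}, every $j\in\cT_i$ satisfies
\[
-s_i\langle R,B_{v_j,\bar w_j}\rangle\lesssim(\zeta/\lambda)(1-t_j).
\]
\end{lemma}

With $q_j\approx t_j^\ell$ and $\zeta=G_\lambda$, we obtain
$-\langle R,h\rangle\lesssim(\zeta/\lambda)D_\ell/\ell$. The defect grows only like
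$\ell^{3/4}$, so a large $\ell$ makes this error much smaller than $\zeta$. The
choice $\ell=\lceil\lambda^{-1/2}\rceil$ proves Lemma~\ref{lem:grad}.

\section{Conclusion}

The recovery theorem of \citet{ZG} follows from a norm budget, one tensor
contraction and one descent direction. Weight decay enters the landscape analysis
only through the bound on $N-A$ and the derivative of $N$ in Claim~\ref{cl:dir}.
As in the original, the convex second stage is used to reach the local regime.
Our argument does not show that joint training of both layers can replace it.

\appendix

\section{Some Gaussian estimates}\label{app:gauss}

For unit vectors $u,v$ with $t=u^\top v$, the arc-cosine formula \citep{CS} states
that
$\langle\sigma_u,\sigma_v\rangle=\frac1{2\pi}\big(\sqrt{1-t^2}+t(\pi-\arccos t)\big)$.
The affine parts of $\sigma_u$ and $\sigma_v$ contribute $\frac1{2\pi}+\frac t4$, so
\begin{equation}\label{eq:kernel}
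\langle\phi_u,\phi_v\rangle=\psi(t):=\frac1{2\pi}\Big(\sqrt{1-t^2}+t\arcsin t-1\Big).
\end{equation}

\begin{lemma}[Moments]\label{lem:moment}
Let $E_n=\sum_j\mu_j\bar w_j^{\otimes n}-\sum_ia_i^*(w_i^*)^{\otimes n}$. For every
real $n_0\ge1$ there is an even $n\ge n_0$ with $\|E_n\|\le Cn_0^{3/4}\sqrt L$.
\end{lemma}

\begin{proof}
We have $\psi(0)=\psi'(0)=0$ and $2\pi\psi''(t)=(1-t^2)^{-1/2}$. The binomial series
gives $\psi(t)=\sum_nc_nt^n$ on $[-1,1]$, where $n$ runs over the even integers
$n\ge2$ and
\[
c_{2p+2}=\frac{4^{-p}\binom{2p}{p}}{2\pi(2p+1)(2p+2)}=\Theta\big((p+1)^{-5/2}\big).
\]
Drop the affine part of $R$ and expand the square using \eqref{eq:kernel}:
\[
L\ge\Big\|\sum_j\mu_j\phi_{\bar w_j}-\sum_ia_i^*\phi_{w_i^*}\Big\|^2
=\sum_nc_n\|E_n\|^2 .
\]
Since $\sum_{n\ge n_0}c_n\ge n_0^{-3/2}/C$, the lemma follows by averaging.
\end{proof}

For a function $S$, let $[S]$ be the infimum of $c+\sum_p\|z_p\|$ over all $c\ge0$
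and finite families $(z_p)$ such that $|S(x)|\le c+\sum_p|z_p^\top x|$ for all $x$.
Then $[\,\cdot\,]$ is subadditive, $\|S\|\le[S]$, and $[g]\le2\|g\|$ for affine $g$.

\begin{lemma}[Wedges]\label{lem:wedge}
We have $\|B_{u,v}\|\le\|u-v\|$. Moreover:
\begin{enumerate}
\item $|\langle S,B_{u,v}\rangle|\le C[S]\,\|u-v\|^2/\|v\|$ if $v\ne0$;
\item $\langle B_{u,v},B_{u',v'}\rangle\le C\|u-v\|^2\|u'-v'\|^2/\Delta$ if $u,v'$
are unit vectors with $\angle(u,v')\ge\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $B_{u,v}(x)\ne0$, then $(u^\top x)(v^\top x)\le0$ and $B_{u,v}(x)=|u^\top x|$.
For such $x$, the numbers $B_{u,v}(x)$, $|u^\top x|$ and $|v^\top x|$ are all at most
$|(u-v)^\top x|$. This gives the first bound. With $\omega=x/\|x\|$, it also gives
\begin{equation}\label{eq:wedge}
0\le B_{u,v}(x)\le\|x\|\,\|u-v\|\;
\mathbf 1\big\{\max(|u^\top\omega|,|v^\top\omega|)\le\|u-v\|\big\}.
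\end{equation}
For (i) it suffices to treat $S=1$ and $S=|z^\top x|\le\|z\|\|x\|$. Each integral then
involves at most four vectors, so we may take $x\sim\mathcal N(0,I_4)$. Now $\omega$
is independent of $\|x\|$. Its projection onto any plane is uniform on the unit
disc, because it is rotation invariant and its squared length has the
$\mathrm{Beta}(1,1)$ law.

For a unit vector $y$ in the plane, the strip $|y^\top\omega|\le s$ meets the disc in
area at most $4s$. Two such strips meet in a parallelogram of area
$4ss'/\sin\angle(y,y')$. Apply \eqref{eq:wedge}, with $y=\bar v$ for (i) and
$(y,y')=(u,v')$ for (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemmas~\ref{lem:one}--\ref{lem:three}, with probability at least $1-\delta$ the
iterates converge and every $\theta_k$ is admissible with
$G_{\lambda_k}(\theta_k)\le\lambda_k^2$. Lemma~\ref{lem:structure} with
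$\zeta=\lambda_k^2$ gives $L\lesssim\lambda_k^2$ and $D_1\lesssim\lambda_k$ at
$\theta_k$. Since $\min_i\dist(w_j,\R w_i^*)^2\le b_j^2(1-t_j^2)$, the identities
\eqref{eq:defect} give $\Err\le4D_1$. By \eqref{eq:absorb},
\[
L(\theta_k)\le\lambda_k^{3/2},\qquad\Err(\theta_k)\le\lambda_k^{3/4}.
\]
If $K\ge1$, then $(2\lambda_K)^{3/2}>\eps$. Summing the geometric bounds
$T_k\le3/(\eta\lambda_k^{3/2})$ completes (i). The functions $L$ and $\Err$ are
continuous, so both vanish at the limit, which proves (ii).\qed

\section{Stage 1: the first gradient step}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $\Phi(w)=\langle\tilde f_*,\sigma_w\rangle$. This function is $A$-Lipschitz and
vanishes at $0$. The initial network is zero, and the weight decay term cancels the
initial weights. So
\[
a_j^{(1)}=2\Phi(w_j),\qquad w_j^{(1)}=\pm2\sqrt d\,\nabla\Phi(w_j),
\]
which gives the two upper bounds.

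By \eqref{eq:kernel}, $\Phi(w)=\|w\|\sum_ia_i^*\psi(y_i)$ with
$y_i=\bar w^\top w_i^*$. Therefore
\[
2\pi\nabla\Phi(w)=\sum_ia_i^*\Big[\arcsin(y_i)\,w_i^*
+\Big(\sqrt{1-y_i^2}-1\Big)\bar w\Big].
\]
On $[-1,1]$, both $|\arcsin y-y|$ and $1-\sqrt{1-y^2}$ are at most $y^2$. With $P$
the orthogonal projection onto $S_*$, this yields
\begin{equation}\label{eq:first}
\|2\pi\nabla\Phi(w)-H\bar w\|\le2A\|P\bar w\|^2 .
\end{equation}

Fix $i$ and $j\le m/2$. Write the initial direction as $\bar w_j=\bar z$ with
$z\sim\mathcal N(0,I_d)$. Let $\rho=\eps_0^2$, let $H^+$ be the pseudoinverse of $H$,
and consider the event
\[
\|Pz-\rho H^+w_i^*\|\le\rho^2,\qquad1\le\|z-Pz\|\le3\sqrt d .
\]
The first condition implies $\|Pz\|\le2M\rho\le1$ and $\|Hz-\rho w_i^*\|\le A\rho^2$.
With the second we get $1\le\|z\|\le4\sqrt d$. Multiplying \eqref{eq:first} by
$\|z\|$ gives
\[
\big\|2\pi\|z\|\nabla\Phi(w_j)-\rho w_i^*\big\|\le2A(2M\rho)^2+A\rho^2
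\le\rho\eps_0/2 .
\]
Hence on this event $\min_\pm\|\bar w_j^{(1)}\pm w_i^*\|\le\eps_0$ and
$\|w_j^{(1)}\|\ge\rho/(8\pi)$.

The two conditions are independent. As $d>r$, the second has probability at least
$\Pr(|z_1|\ge1)-1/9\ge1/5$, by Markov's inequality. The first describes a ball in
$S_*$ that lies in the unit ball and contains a cube of side $\rho^2/\sqrt r$. The
event therefore has probability at least
$\frac15e^{-1/2}(\rho^2/\sqrt{2\pi r})^r\ge\eps_0^{5r}$. There are $m/2$ independent
trials, so the probability that some $i$ has no successful trial is at most
$m_*\exp(-m\eps_0^{5r}/2)\le\delta$.
\end{proof}

\section{Stage 2: reaching a small gap}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
With $W=W^{(1)}$ and $\alpha,\beta$ optimal, the objective is the convex function
\[
F(a)=\Big\|\sum_ja_j\phi_{w_j}-\tilde f_*\Big\|^2+\lambda_0\sum_j|a_j|b_j .
\]
Rescaling produces an admissible point with $L_{\lambda_0}=F(a)$. Since
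$\lambda_0^2=\eps_0$, it suffices to reach $F(a)\le\lambda_0A+\eps_0$.

The indices $j(i)$ are distinct by Assumption~\ref{as:sep}. Let
$\hat a_{j(i)}=a_i^*/b_{j(i)}$, and let the other entries of $\hat a$ be zero. The map
$w\mapsto\phi_w$ is even, positively homogeneous and $1$-Lipschitz, so
\[
F(\hat a)\le(A\eps_0)^2+\lambda_0A\le\lambda_0A+\eps_0/2 .
\]
This settles the case of an exact minimizer.

For the subgradient method, Lemma~\ref{lem:one} gives
$\|\hat a\|+\|a^{(1)}\|\le\eps_0^{-3}$. So the method starts in the ball
$\|a-\hat a\|\le\eps_0^{-3}$. On this ball every subgradient has norm at most
$2\|W\|(\|W\|\|a\|+A)+\|W\|\le md\,\eps_0^{-4}$. If $a$ is in the ball and
$F(a)>F(\hat a)+\eps_0/2$, then by convexity the next iterate $a^+$ satisfies
\[
\|a^+-\hat a\|^2\le\|a-\hat a\|^2-\eta'\eps_0+(\eta'md\,\eps_0^{-4})^2
\le\|a-\hat a\|^2-\eta'\eps_0/2 .
\]
In particular $a^+$ is still in the ball. The squared distance starts at most at
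$\eps_0^{-6}$, so this cannot happen at each of the iterates $0,\dots,T_0$. One of
them has $F(a)\le F(\hat a)+\eps_0/2$.
\end{proof}

\section{Stage 3: local convergence}

\begin{lemma}[One step]\label{lem:step}
Let $\theta$ be admissible with $N\le A+1$ and $L\le1$. Then
$\theta^+=\theta-\eta\nabla L_\lambda(\theta)$ is admissible and
$L_\lambda(\theta^+)\le L_\lambda(\theta)-\frac\eta2\|\nabla L_\lambda(\theta)\|^2$.
\end{lemma}

\begin{proof}
Let $g_j=2\E[R(x)\sigma'(w_j^\top x)x]$, so that $\|g_j\|\le2\|R\|\le2$. The update is
$a_j^+=(1-\eta\lambda)a_j-\eta g_j^\top w_j$ and
$w_j^+=(1-\eta\lambda)w_j-\eta a_jg_j$. The cross terms cancel in the difference of
squares, and $|g_j^\top w_j|\le\|g_j\|b_j$, so
\[
\|w_j^+\|^2-(a_j^+)^2\ge\big((1-\eta\lambda)^2-\eta^2\|g_j\|^2\big)(b_j^2-a_j^2)\ge0 .
\]

Let $\xi=\theta^+-\theta$. By \eqref{eq:dL}, $\|\nabla L_\lambda\|\le C\sqrt M$, so
$\|\xi\|\le1$. We have the identity
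\[
f_{\theta^+}-f_\theta=J\xi+\sum_ja_jB_{w_j^+,w_j}
+\sum_j\dot a_j(\sigma_{w_j^+}-\sigma_{w_j}).
\]
The first two terms have norm at most $C\sqrt M\|\xi\|$, and the third has norm at
most $\|\xi\|^2$. Next, $R$ is $\sum_ja_j\sigma_{w_j}-\sum_ia_i^*\sigma_{w_i^*}$ plus
an affine function, whose norm must be at most $\|R\|+N+A$. Thus $[R]\le CM$.
Lemma~\ref{lem:wedge}(i) and $|a_j|\le b_j$ now give
$|\langle R,a_jB_{w_j^+,w_j}\rangle|\le CM\|\dot w_j\|^2$. Expanding the squares in
$L_\lambda(\theta^+)$, we obtain
\[
L_\lambda(\theta^+)\le L_\lambda(\theta)+\langle\nabla L_\lambda,\xi\rangle
+CM\|\xi\|^2 .
\]
The lemma follows because $CM\eta\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Suppose the claim holds for $\theta_{k-1}$, and let $\lambda=\lambda_k$. By
Lemma~\ref{lem:structure}(i) with weight decay $2\lambda$,
\begin{equation}\label{eq:switch}
G_\lambda(\theta_{k-1})=\tfrac12\big(G_{2\lambda}(\theta_{k-1})+L(\theta_{k-1})\big)
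\lesssim\lambda^2 .
\end{equation}
So epoch $k$ starts with $G_\lambda\le\lambda^{9/5}$. Any admissible point with this
property satisfies the hypotheses of Lemma~\ref{lem:step}, by
Lemma~\ref{lem:structure}(i). Hence all iterates of the epoch are admissible and
$G_\lambda$ never increases.

Suppose that $G_\lambda(\theta_k)>\lambda^2$. Then Lemma~\ref{lem:grad} applies at
every step of the epoch. Each step lowers $G_\lambda$ by at least
$\eta G_\lambda^2/(2\sqrt\lambda)$, and so raises $1/G_\lambda$ by at least
$\eta/(2\sqrt\lambda)$. After $T_k$ steps we have $1/G_\lambda\ge\lambda^{-2}$, a
contradiction.

By \eqref{eq:switch} and Lemma~\ref{lem:structure}(i),
$G_\lambda(\theta_{k-1})-G_\lambda(\theta_k)\lesssim\lambda^2$. By Cauchy--Schwarz and
Lemma~\ref{lem:step}, the distance travelled in epoch $k$ is
\[
\sum\eta\|\nabla L_\lambda\|
\le\sqrt{2\eta T_k\big(G_\lambda(\theta_{k-1})-G_\lambda(\theta_k)\big)}
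\lesssim\lambda_k^{1/4}.
\]
By \eqref{eq:absorb}, this is summable over $k$.
\end{proof}

\section{Local landscape of the regularized loss}\label{app:landscape}

The proofs here use only Appendix~\ref{app:gauss}, Claim~\ref{cl:dir} and the
identities \eqref{eq:defect}. We often use
$\lambda\le\sqrt\zeta\le\zeta/\lambda$, which holds because $\zeta\ge\lambda^2$.

\subsection{Proof of Lemma~\ref{lem:structure}}

Since $L\ge0$ and $G_\lambda\le\zeta$, we have the norm budget
\begin{equation}\label{eq:budget}
\sum_j|\mu_j|\le N\le A+\zeta/\lambda\le A+1 .
\end{equation}
Fix $\ell\ge1$. Lemma~\ref{lem:moment} gives an even
$n\ge\ell+8\Delta^{-2}\log(1/\lambda)$ with $\|E_n\|\lesssim\ell^{3/4}\sqrt L$. As
$\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$, we have $\cos^{n-1}(\Delta/2)\le\lambda$.

Contract $E_n$ with $n-1$ copies of $w_i^*$. The result is a vector of norm at most
$\|E_n\|$. The students outside $\cC_i$ and the other teacher neurons contribute at
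most $(N+A)\lambda$ to it in norm. Therefore
\begin{equation}\label{eq:contract}
\Big\|\sum_{j\in\cC_i}\mu_j(\bar w_j^\top w_i^*)^{n-1}\bar w_j-a_i^*w_i^*\Big\|
\le\tau:=\|E_n\|+(N+A)\lambda\lesssim\ell^{3/4}\sqrt L+\lambda .
\end{equation}
Take the inner product with $s_iw_i^*$. Since $n$ is even, the terms with
$j\in\cC_i\setminus\cT_i$ are nonpositive, so
$\sum_{j\in\cT_i}|\mu_j|t_j^n\ge|a_i^*|-\tau$. Summing over $i$ gives
\begin{equation}\label{eq:key}
0\le D_\ell\le D_n\le N-A+m_*\tau .
\end{equation}

\paragraph{Part (i)}
With $\ell=1$, \eqref{eq:key} gives
$\lambda(A-N)\lesssim\lambda\sqrt L+\lambda^2\le\sqrt{\zeta L}+\zeta$. Thus
$L\le\zeta+\lambda(A-N)\lesssim\sqrt{\zeta L}+\zeta$, which implies
$L\lesssim\zeta$. Then also $-G_\lambda\le\lambda(A-N)\lesssim\zeta$.

\paragraph{Part (ii)}
By (i), $\tau\lesssim\ell^{3/4}\sqrt\zeta$. Insert this and \eqref{eq:budget} into
\eqref{eq:key}.

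\paragraph{Part (iii)}
Take $\ell=1$, so that $\tau$, $D_1$ and $D_n$ are all $\lesssim\zeta/\lambda$. For
$j\in\cT_i$ we have $(\bar w_j^\top w_i^*)^{n-1}=\chi_jt_j^{n-1}$. Also
$\cC_i\setminus\cT_i\subseteq\cT_0$, where $t_j=0$. So by \eqref{eq:defect}, the
vector in \eqref{eq:contract} differs from $e_i$ by at most
\[
\sum_{j\in\cT_i}|\mu_j|(1-t_j^{n-1})+\sum_{j\in\cT_0}|\mu_j|\le D_n .
\]
Hence $\|e_i\|\le\tau+D_n\lesssim\zeta/\lambda$.\qed

\subsection{Proof of Lemma~\ref{lem:onesided}}

For $p\in\cT_i$ we have
$\sigma_{\bar w_p}\equiv B_{\bar w_p,v_p}+\sigma'(w_i^{*\top}x)\,\chi_p\bar w_p^\top x$
almost everywhere. Multiplying by $\mu_p$ and summing gives
\[
R=\sum_{p\notin\cT_0}\mu_pB_{\bar w_p,v_p}+S+g,\qquad
S=\sum_i\sigma'(w_i^{*\top}x)\,e_i^\top x+\sum_{p\in\cT_0}\mu_p\sigma_{\bar w_p},
\]
with $g$ affine. By Lemma~\ref{lem:structure}(iii),
$[S]\le\sum_i\|e_i\|+D_1\lesssim\zeta/\lambda$. By \eqref{eq:defect},
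$\sum_p|\mu_p|\|\bar w_p-v_p\|^2\le2D_1$. Take the inner product of the decomposition
with $g$ and apply Lemma~\ref{lem:wedge}(i):
\[
\|g\|^2\le\|g\|\big(\|R\|+[S]+CD_1\big).
\]
So $[S+g]\le[S]+2\|g\|\lesssim\zeta/\lambda$.

Now fix $j\in\cT_i$ and take the inner product of the decomposition with
$-s_iB_{v_j,\bar w_j}$. The terms with $p\in\cT_i$ are nonpositive, because
$s_i\mu_p>0$ and $B\ge0$. For $p$ in another cluster, $\angle(v_j,v_p)\ge\Delta$ and
Lemma~\ref{lem:wedge}(ii) applies. For $S+g$ we use Lemma~\ref{lem:wedge}(i).
Altogether,
\[
-s_i\langle R,B_{v_j,\bar w_j}\rangle
\le C\big(D_1/\Delta+[S+g]\big)\|\bar w_j-v_j\|^2\lesssim(\zeta/\lambda)(1-t_j),
\]
as claimed.\qed

\subsection{Proof of Lemma~\ref{lem:grad}}

Let $\zeta=G_\lambda$, $\ell=\lceil\lambda^{-1/2}\rceil$ and $\nu=\lambda^{21/40}$.
Since $\zeta\le\lambda^{9/5}$, Lemma~\ref{lem:structure} gives
\[
L+D_\ell+\sum_i\|e_i\|\lesssim\lambda^{4/5}+\lambda^{-3/8}\lambda^{9/10}\lesssim\nu .
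\]

\paragraph{The weights}
Let $Z_i=\sum_{j\in\cT_i}|\mu_j|t_j^\ell$. From
$s_ie_i^\top w_i^*=\sum_{j\in\cT_i}|\mu_j|t_j-|a_i^*|$ we get
$\big|Z_i-|a_i^*|\big|\le\|e_i\|+D_\ell\lesssim\nu$. In particular
$Z_i\ge|a_i^*|/2$. Set $q_j=t_j^\ell|a_i^*|/Z_i$ on $\cT_i$ and $q_j=0$ on $\cT_0$.
These weights satisfy the hypotheses of Claim~\ref{cl:dir}, and
\[
q_j\le2t_j^\ell,\qquad|q_j-t_j^\ell|\lesssim\nu .
\]
Let $\xi$ and $h$ be as in that claim.

\paragraph{Correlation with the gradient}
For $t\in[0,1]$ we have $\ell t^\ell(1-t)\le1-t^\ell$. With
Lemma~\ref{lem:onesided} and \eqref{eq:defect}, this gives
\[
-4\langle R,h\rangle\lesssim\frac\zeta\lambda\sum_j|\mu_j|t_j^\ell(1-t_j)
\le\frac\zeta\lambda\cdot\frac{D_\ell}\ell\lesssim\zeta\lambda^{1/40}.
\]
By \eqref{eq:absorb}, $-4\langle R,h\rangle\le\zeta$. Claim~\ref{cl:dir} now gives
$\langle\nabla L_\lambda,\xi\rangle\ge\zeta/2$.

\paragraph{Length of the direction}
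Since $\gamma_j(|a_j|+b_j)=\frac12(|a_j|-b_j)+(1-q_j)b_j$,
\begin{align*}
|\dot a_j|+\|\dot w_j\|&\le|\gamma_j|(|a_j|+b_j)+b_j\|\bar w_j-q_jv_j\|\\
&\le\tfrac12(b_j-|a_j|)+2b_j(1-t_j^\ell)+2b_j|q_j-t_j^\ell|+b_j\sqrt{2(1-t_j)} .
\end{align*}
Both $(1-t_j^\ell)^2$ and $1-t_j$ are at most $1-t_j^{2\ell}$. Squaring, summing and
using \eqref{eq:defect}, we find
\[
\|(\dot a,\dot W)\|^2\le CD_\ell+CN\max_j|q_j-t_j^\ell|^2\lesssim\nu .
\]
Next, $\|h\|\le2\sum_j|\mu_j|\|\bar w_j-v_j\|\le2\sqrt{2ND_1}$. Because $J\xi=R+h$,
\[
\|(\dot\alpha,\dot\beta)\|\le\|R\|+\|h\|+\sqrt{2N}\,\|(\dot a,\dot W)\|
\lesssim\sqrt\nu .
\]
Thus $4\|\xi\|^2\lesssim\nu$, and \eqref{eq:absorb} gives
$4\|\xi\|^2\le\sqrt\lambda$. By Cauchy--Schwarz,
$\|\nabla L_\lambda\|^2\ge\zeta^2/(4\|\xi\|^2)\ge\zeta^2/\sqrt\lambda$.\qed

\end{document}
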